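# A Phase Transition in Locally Private Online Federated Learning Under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when locally differentially private (LDP) online federated learning is possible under the Polyak–Łojasiewicz (PŁ) inequality alone. Let $n\ge2$ learners each serve $\tau$ clients per round, in dimension $d$, with concentrated privacy budget $\rho$. Suppose that the condition number is a large constant and that all $R$ rounds share one minimizer. If $n\tau^2\rho\ge Cd$, a new algorithm has regret $O(\tau d^2\ln^3R)$. If $n\tau^2\rho\le cd$, every LDP protocol has linear regret for $e^{\Omega(d)}$ rounds, whatever its noise, communication and computation. For methods limited to subexponentially many gradient evaluations, the minimax average regret on such horizons has a floor of exact order $\min\{1,d/(n\tau^2\rho)\}$. Independent noise attains this floor, so correlated noise cannot improve its order.

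## I. Introduction

In online federated learning (OFL), a server keeps publishing a model that several learners train on the data of their streaming clients. If the server is not trusted, each learner must make its own messages private. The required noise may swamp the information in a single round. Private online algorithms therefore accumulate evidence over time, and temporally correlated noise makes this accumulation efficient.

Zhang, Zhu, Fay and Johansson [1] carried out this program for nonconvex losses. Their dynamic regret grows as $\tilde O(R^{1/3})+O(C_R)$, where $C_R$ measures the movement of the solution set. They assume that negative gradients point towards that set. They derive this assumption from the PŁ inequality, but only when the loss is also weakly convex with a modulus below half the PŁ constant [1, Corollary IV.7].

Does PŁ alone suffice? Without privacy it does, since a few gradient steps locate the minimizer of each round [2]. However, a sum of PŁ functions need not be PŁ [3], so it is unclear whether different rounds can be combined at all. We show that the answer is governed by

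$$\lambda:=\sqrt{\frac{d}{n\tau^2\rho}},\tag{1}$$

the size of the noise in one privately aggregated gradient.

### A. Contributions

Our main theorem shows that for $\lambda\ge60$, no LDP protocol improves on a constant model by more than a constant factor, for exponentially many rounds. This happens with $C_R=0$, a constant condition number and as few as two learners. A trusted server would have regret $O(\tau(1+\sqrt{d/\rho}))$.

The threshold has the right order: for $\lambda$ below a constant, we give an LDP algorithm with regret polylogarithmic in $R$. This algorithm integrates over a $d$-dimensional ball, and its inefficiency is unavoidable. Gradient-based methods have an error floor of order $\min\{1,\lambda^2\}$, which we match from above. Table I summarizes the results.

**Table I.** Minimax $\mathrm{Regret}_d/\tau$ for PŁ losses with a common minimizer. The condition number is a large constant, $n\ge2$, $\rho\le1$ and $R\le ce^{cd}$.

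| Protocols | $\lambda\le c$ | $\lambda\ge60$ |
|---|---|---|
| Trusted server | $O(1+\sqrt{d/\rho})$ | $O(1+\sqrt{d/\rho})$ |
| LDP, unrestricted | $O(d^2\ln^3R)$ | $\Theta(R)$ |
| LDP, first-order | $\Theta(\lambda^2R)+O(1)$ | $\Theta(R)$ |
| First-order, data discarded before communicating, even without noise | $\Theta(R)$ | $\Theta(R)$ |

### B. Related Work

*1) Correlated noise.* Tree aggregation and matrix factorization release private prefix sums of gradients [4], [5]. Correlation provably helps in linear regression [6], and it gives the better of the two regret bounds in [1]. Our lower bounds cover all these mechanisms.

*2) Privacy without a trusted server.* Our privacy model is the inter-silo model of [7]. Lowy et al. [8] obtain polynomial error bounds in it when one fixed objective is PŁ. Here every round is PŁ, but the average over rounds need not be.

Limits of distributed privacy are known for inner products [9], pointer chasing with restricted interaction [10], noninteractive multi-server protocols [11], and selection from noisy aggregates [12]. The link to information complexity goes back to [9], and we use the direct-sum and cut-and-paste method of Bar-Yossef et al. [13]. The difficulty specific to our problem is that every round must remain solvable by a few steps of gradient descent.

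*3) Dynamic regret for nonconvex problems.* Repeated gradient steps give fast tracking for nondegenerate convex losses [14]. The online PŁ bounds of [15] depend on how much the loss functions change, which can be large when their minimizer is fixed. General nonconvex losses can be handled with an offline optimization oracle [16]. These works do not consider privacy. We know of no earlier superpolynomial lower bound or privacy threshold for private online learning under PŁ.

**Notation.** $\mathbb B(a,\Delta)$ is the closed Euclidean ball, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants, which in informal statements may depend on the fixed condition number. We write $\mathrm{TV}$ for total variation, $D$ for Kullback–Leibler divergence, $D_\alpha$ for Rényi divergence, and $I$ for mutual information in nats.

## II. Problem Formulation

**Online federated learning.** In round $r=0,\dots,R-1$ the server releases $x^r\in\mathbb R^d$. Learner $i\in[n]$ then receives $\tau$ losses $f_i^{r,t}$, one per client. The losses are fixed in advance. Put $f_i^r=\frac1\tau\sum_tf_i^{r,t}$, $f^r=\frac1n\sum_if_i^r$ and $(f^r)^\star=\min f^r$. As in [1],

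$$\mathrm{Regret}_d:=\tau\sum_{r=0}^{R-1}\big(f^r(x^r)-(f^r)^\star\big).$$

Unless stated otherwise, learners know their own losses completely, may store them, and may exchange many messages per round.

**Privacy threat model.** All messages are public, and the learners have independent private randomness. An *attacker* is any strategy for producing the messages that a learner receives. Two datasets of a learner are neighbors if they differ in one loss.

**Definition II.1.** Let $\mathbb P,\mathbb P'$ be the laws of an attacker's interaction with a learner on neighboring datasets. A protocol is *$\rho$-zCDP* if $D_\alpha(\mathbb P\|\mathbb P')\le\alpha\rho$ for all $\alpha>1$. It is *$(\epsilon,\delta)$-LDP* if $\mathbb P(O)\le e^\epsilon\mathbb P'(O)+\delta$ for all events $O$. Each condition must hold for all learners, attackers and neighbors.

The privacy analysis of [1] goes through zCDP, which implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-LDP [17]. Our algorithms satisfy zCDP. Our lower bounds treat both notions, with this convention:

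- for a $\rho$-zCDP protocol, set $\bar\delta=0$;
- for an $(\epsilon,\delta)$-LDP protocol, set $\rho=\epsilon^2/2$ and $\bar\delta=n\tau e^{\tau\epsilon}\delta$.

As in [18], the lower bounds take message sets and the number of messages to be finite but arbitrarily large. The algorithms are written with real messages. Rounding these to a fine finite grid preserves privacy and changes our estimates arbitrarily little.

## III. Algorithm

### A. Proposed Algorithm

Let $\kappa\ge1$ be the condition number in Assumption IV.2 below, and set

$$K=\lceil\kappa\ln(10^4\kappa)\rceil,\qquad T_0=\big(10^7\kappa^2d\ln(3R)\big)^2.$$

Algorithm 1 maintains a ball that contains the minimizer and halves its radius in each phase. Learners apply the stated projections themselves to whatever the server broadcasts.

**Algorithm 1.** Start with $a=0$ and $\Delta=1$. Repeat the following phase until $R$ rounds have passed.

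1. Set
$$T=\Big\lceil\frac{T_0}{\Delta^2}\Big\rceil,\quad\eta=\frac1{8\Delta\sqrt T},\quad V_1^2=\frac{37}{\rho\tau^2},\quad V_2^2=\frac{65\kappa K\Delta^2}{\rho\tau^2}.$$
Each learner sets $\nu_i$ to the uniform distribution on $\mathbb B(a,\Delta)$.
2. In each of the next $T$ rounds, release $x^r=a$ and do the following.
   - (a) Learner $i$ computes $h_i^r=\int\nabla f_i^r(u)\,\nu_i(du)$ and sends $h_i^r+\mathcal N(0,V_1^2\mathbf I)$. Let $\hat h^r$ be the average message, projected onto $\mathbb B(0,4)$.
   - (b) Set $z^{r,0}=a$. For $k=0,\dots,K-1$, learner $i$ sends $\nabla f_i^r(z^{r,k})-h_i^r+\mathcal N(0,V_2^2\mathbf I)$. Subtract the average message from $z^{r,k}$ and project onto $\mathbb B(a,3\sqrt\kappa\Delta)$ to get $z^{r,k+1}$.
   - (c) Learner $i$ multiplies $\nu_i(du)$ by $\exp(-\eta\langle\hat h^r,\nabla f_i^r(u)\rangle)$ and normalizes.
3. Among the $T$ points $z^{r,K}$, choose one that is within $\Delta/3$ of more than half of them. Replace $a$ by its projection onto $\mathbb B(0,1)$, or keep $a$ if there is no such point. Halve $\Delta$.

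### B. Reducing the Noise via Learned Baselines

Local gradients need not vanish at the minimizer, so releasing them always costs noise of order $\lambda$. Subtracting the baseline $h_i^r$ reduces this to order $\lambda\Delta$. The price is a bias $h^r=\frac1n\sum_ih_i^r$, which changes in every round.

The bias would vanish if each $\nu_i$ were concentrated at the minimizer. Moreover, $\|h^r\|^2$ is convex in $(\nu_1,\dots,\nu_n)$, and its linearization splits across learners. Separate exponential-weights updates can therefore make it small. The distributions are never communicated and need not agree.

The design borrows control variates from [19], low-sensitivity gradient differences from [20], shrinking balls from [21], continuous exponential weights from [22], and the majority rule from [23].

## IV. Analysis

### A. Preliminaries

**Assumption IV.1.** Each $f_i^{r,t}$ has a $1$-Lipschitz gradient, and $\|\nabla f_i^{r,t}(0)\|\le1$.

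**Assumption IV.2.** Each $f^r$ has a unique minimizer $x_r^\star\in\mathbb B(0,1)$ and satisfies
$$f^r(x)-(f^r)^\star\le\tfrac\kappa2\|\nabla f^r(x)\|^2\qquad\text{for all }x.$$

Privacy is required on all datasets satisfying Assumption IV.1. An instance is *stationary* if both assumptions hold and all $x_r^\star$ coincide. Such an instance has $C_R=0$ in the notation of [1].

Along gradient flow, $\sqrt{2\kappa(f^r-(f^r)^\star)}$ decreases at least as fast as arc length grows. With smoothness, this gives the standard bounds

$$\tfrac1{2\kappa}\|x-x_r^\star\|^2\le f^r(x)-(f^r)^\star\le\tfrac12\|x-x_r^\star\|^2.\tag{2}$$

By (2), gradients cannot be bounded on all of $\mathbb R^d$ as in [1], which is why we bound them at the origin. The constant model $x^r=0$ has regret at most $R\tau/2$.

### B. Privacy-Utility Analysis

We first calibrate the noise and then analyze one phase.

**Lemma IV.3.** Under Assumption IV.1, Algorithm 1 is $\rho$-zCDP.

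*Proof.* See Appendix A.

**Lemma IV.4.** Let Assumptions IV.1–IV.2 hold and $\lambda\le1/(3000\kappa K)$. Consider a completed phase and a point $u^\star\in\mathbb B(a,\Delta)\cap\mathbb B(0,1)$. Suppose $\|x_r^\star-u^\star\|\le10^{-7}\Delta/\kappa^2$ throughout the phase. Then, with probability at least $1-2R^{-2}$, the next center is within $\Delta/2$ of $u^\star$.

*Proof.* See Appendix B.

**Theorem IV.5 (Large budgets).** If $\lambda\le1/(3000\kappa K)$, then on every stationary instance Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}_d\le C\tau\kappa^4d^2\ln^3(3R).$$

**Corollary IV.6 (Moving minimizers).** Under the same condition on $\lambda$, let Assumptions IV.1–IV.2 hold with $\sum_r\|x_{r+1}^\star-x_r^\star\|\le P$ for a known $P>0$. With periodic restarts, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}_d\le C\tau\ln(3R)\big(T_0+\kappa^2T_0^{2/5}R^{3/5}P^{2/5}\big).$$

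*Proof of both results.* See Appendix C.

### C. Impossibility for Small Budgets

The lower bounds use a large absolute constant $\kappa_0$, a small absolute constant $c_0>0$, and the horizon

$$R_*:=c_0\min\{e^{c_0d},\ \bar\delta^{-1/4}\}.$$

Under zCDP or pure LDP, $R_*=c_0e^{c_0d}$.

**Theorem IV.7 (Main theorem).** Let $n\ge2$, $\kappa\ge\kappa_0$, $\lambda\ge60$ and $R\le R_*$. For every $\rho$-zCDP or $(\epsilon,\delta)$-LDP protocol, there is a stationary instance on which
$$\mathbb E\,\mathrm{Regret}_d\ge c_0R\tau.$$

*Proof.* See Appendices D and E.

In each round of the hard instance, half of the learners hold a fresh pointer and the others hold a fresh table. Gradient descent on the aggregated loss follows the pointer, reads the table, and reaches the common minimizer. Privacy prevents this lookup. What remains is a set-intersection problem over exponentially many candidates.

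We note three consequences.

- For fixed $\kappa\ge\kappa_0$, Theorems IV.5 and IV.7 place the transition at $n\tau^2\rho\asymp d$. Below it, any polynomial number of additional rounds is of no use. For $R>R_*$, the first $\lfloor R_*\rfloor$ rounds still cost $c_0\tau\lfloor R_*\rfloor$.
- The hard losses are $1$-weakly convex with PŁ constant $1/\kappa_0$. A polynomial guarantee at all budgets therefore needs a restriction like that of [1, Corollary IV.7], up to a constant factor.
- The obstacle is the lack of trust. A trusted server can compute each $x_r^\star$, and one client affects only one of them. Gaussian averaging over blocks of length $2^j$, followed by projection, has mean squared error $O(\min\{1,d/(\rho4^j)\})$. This gives regret $O(\tau(1+\sqrt{d/\rho}))$.

### D. Comparison of Correlated Noise and Independent Noise

Call a protocol *first-order* if each learner accesses its losses only through values and gradients, with at most $e^{c_0d}$ evaluations in total over all learners. Query points, local updates, data reuse and noise correlations are unrestricted.

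**Theorem IV.8 (Error floor).**

(i) Let $n\ge2$, $\kappa\ge\kappa_0$, $\rho\le1$ and $R\le R_*$. Every first-order $\rho$-zCDP or $(\epsilon,\delta)$-LDP protocol has a stationary instance with
$$\mathbb E\,\mathrm{Regret}_d\ge c_0R\tau\min\{1,\lambda^2\}.$$

(ii) Under Assumptions IV.1–IV.2, taking $K$ gradient steps per round with independent noise gives a $\rho$-zCDP protocol with
$$\mathbb E\,\mathrm{Regret}_d\le C\tau\Big(1+\sum_r\|x_{r+1}^\star-x_r^\star\|^2+R\min\{1,\kappa^2K^2\lambda^2\}\Big).$$

Part (ii) reuses each loss after communicating. Some such reuse is necessary.

**Corollary IV.9 (No data reuse).** Let $n\ge2$, $\kappa\ge\kappa_0$ and $R\le R_*$. Consider a first-order protocol in which each learner discards its round-$r$ losses before receiving any message that depends on round-$r$ data. Even without privacy, some stationary instance has $\mathbb E\,\mathrm{Regret}_d\ge c_0R\tau$.

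*Proof of both results.* See Appendix F.

The corollary applies to [1, Algorithm 1] whenever $nR\tau\le e^{c_0d}$, for all step sizes and matrix factorizations.

## V. Conclusions

Under the PŁ inequality alone, private OFL can learn in polynomially many rounds exactly when one round already yields a gradient of small constant error. Even then, gradient methods cannot average their error away over time.

Several quantities are not optimized. The two thresholds differ by a polynomial in $\kappa$, and we do not claim that the factor $d^2$ is necessary. For $(\epsilon,\delta)$-LDP, the budget thresholds differ by a further factor of order $\epsilon+\ln(1/\delta)$, and the lower bounds need $n\tau e^{\tau\epsilon}\delta$ to be small.

## Appendix

### A. Proof of Lemma IV.3

Given the public history, each message is Gaussian with a mean determined by the learner's data. Replace one loss $f$ of round $r$ by $f'$. Only messages of the same phase, from round $r$ onward, are affected.

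In round $r$, the distribution $\nu_i$ is unchanged. Gradients have norm at most $3$ on $\mathbb B(a,\Delta)$, so $h_i^r$ changes by at most $6/\tau$. Also $\|\nabla f(z^{r,k})-\int\nabla f\,d\nu_i\|\le4\sqrt\kappa\Delta$, so each mean in step 2(b) changes by at most $8\sqrt\kappa\Delta/\tau$.

In a later round $r'$, the log-density of $\nu_i$ changes, up to an additive constant, by
$$g(u)=\frac\eta\tau\big\langle\hat h^r,\ \nabla f(u)-\nabla f(a)-\nabla f'(u)+\nabla f'(a)\big\rangle,\qquad|g|\le\frac1{\tau\sqrt T}.$$
Interpolate by tilting with $e^{sg}$ for $s\in[0,1]$. The derivative of $h_i^{r'}$ in $s$ is the covariance of $g(u)$ with $\nabla f_i^{r'}(u)-\nabla f_i^{r'}(a)$. Its norm is at most $\Delta/(\tau\sqrt T)$, and this bounds the change of every mean in round $r'$.

The squared sensitivities thus sum to at most $37/\tau^2$ in step 2(a) and $65\kappa K\Delta^2/\tau^2$ in step 2(b). A Gaussian message with sensitivity $s$ and variance $V^2$ costs $s^2/(2V^2)$ in zCDP, and these costs add under adaptive composition [17]. Each of the two steps therefore costs at most $\rho/2$. ∎

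### B. Proof of Lemma IV.4

*Inexact descent.* Suppose $z^{k+1}=z^k-\nabla f^r(z^k)+h-\xi^k$. Smoothness gives
$$f^r(z^{k+1})\le f^r(z^k)-\tfrac12\|\nabla f^r(z^k)\|^2+\|h\|^2+\|\xi^k\|^2.$$
Applying PŁ, iterating and using (2), we get
$$\|z^k-x_r^\star\|^2\le\kappa e^{-k/\kappa}\|z^0-x_r^\star\|^2+2\kappa^2\|h\|^2+2\kappa\sum_{l<k}\|\xi^l\|^2.\tag{3}$$

*The bias is usually small.* The function $u\mapsto\langle\hat h^r,\nabla f_i^r(u)\rangle$ is $4$-Lipschitz, with oscillation at most $8\Delta$ on $\mathbb B(a,\Delta)$. Shrink this ball towards $u^\star$ by the factor $1/T$. The result has relative volume $T^{-d}$, and its points have cumulative loss within $8\Delta$ of that of $u^\star$. The exponential-weights potential and Hoeffding's lemma give
$$\sum_r\langle\hat h^r,h_i^r-\nabla f_i^r(u^\star)\rangle\le\frac{d\ln T}\eta+8\Delta+8\eta T\Delta^2\le17\Delta d\sqrt T\ln T.$$
Averaging over $i$ gives the same bound for $\sum_rG_r$, where $G_r=\langle\hat h^r,h^r-\nabla f^r(u^\star)\rangle$.

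Put $\varsigma=10^{-7}\Delta/\kappa^2$. We have $\|\nabla f^r(u^\star)\|\le\varsigma$ and $\|h^r-\nabla f^r(u^\star)\|\le2\Delta$. Hence $\|h^r\|\le3\Delta$ and $|G_r|\le8\Delta$.

Write $\hat h^r=\mathrm P(h^r+\xi)$, where $\mathrm P$ projects onto $\mathbb B(0,4)$ and $\mathbb E\|\xi\|^2=37\lambda^2\le1/2$. The quantity $\langle\mathrm P(h^r+\xi)-\mathrm P(\xi),h^r\rangle$ is nonnegative. It equals $\|h^r\|^2$ when $\|\xi\|\le1$, which has probability at least $1/2$. Since $\mathbb E\,\mathrm P(\xi)=0$ and $\mathrm P$ is nonexpansive, the conditional mean of $\hat h^r$ has norm at most $\|h^r\|$. Therefore
$$\mathbb E[G_r\mid\text{past}]\ge\tfrac12\|h^r\|^2-3\Delta\varsigma.$$

By the Azuma–Hoeffding inequality, the sum of these conditional means exceeds $\sum_rG_r$ by at most $16\Delta\sqrt{T\ln R}$, except with probability $R^{-2}$. As $T\le R$, it follows that
$$\frac1T\sum_r\|h^r\|^2\le\frac{66\Delta d\ln R}{\sqrt T}+6\Delta\varsigma\le\frac{10^{-5}\Delta^2}{\kappa^2}.$$
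So at most $T/10$ rounds have $\kappa^2\|h^r\|^2>10^{-4}\Delta^2$.

*Most rounds locate the minimizer.* Let $Z_r$ be the sum of squared norms of the averaged noises in step 2(b). The $Z_r$ are independent, and
$$\kappa\,\mathbb EZ_r=65\kappa^2K^2\lambda^2\Delta^2\le10^{-5}\Delta^2.$$
By the Markov and Hoeffding inequalities, at most $T/5$ rounds have $\kappa Z_r>10^{-4}\Delta^2$, except with probability $e^{-T/50}\le R^{-2}$.

In each of the remaining rounds, (3) shows that the projections in step 2(b) are inactive and that $\|z^{r,K}-u^\star\|\le\Delta/6$. These rounds form a majority. Step 3 therefore finds a point, and any point it finds is within $\Delta/3+\Delta/6$ of $u^\star$. Projection does not increase this distance. ∎

### C. Proofs of Theorem IV.5 and Corollary IV.6

Apply Lemma IV.4 inductively, with $u^\star$ the common minimizer. There are $O(\ln(3R))$ phases. By (2), each contributes at most $\tau T\Delta^2\le2\tau T_0$. Some phase fails with probability at most $2/R$, and the regret never exceeds $2R\tau$. This proves the theorem.

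The corollary is trivial if $R<PT_0$. Otherwise restart every $w=\lceil T_0^{3/5}(R/P)^{2/5}\rceil\ge T_0$ rounds. Every radius used is then at least $\frac12\sqrt{T_0/w}$.

Call a block good if its path length is at most $10^{-7}\sqrt{T_0/w}/(2\kappa^2)$. On a good block the preceding argument applies, with $u^\star$ the block's first minimizer. There are at most $C\kappa^2P\sqrt{w/T_0}$ other blocks, each costing at most $2w\tau$. The expected regret is therefore at most
$$C\tau\big[(1+R/w)T_0\ln(3R)+\kappa^2Pw^{3/2}T_0^{-1/2}\big].$$
Substituting $w$ gives the claim. ∎

### D. Tools for the Lower Bounds

Since $1\le R\le R_*$ and $c_0$ is small, we may assume that $d$ is large. Split the learners into groups $\mathsf A$ and $\mathsf B$ of sizes $n_{\mathsf A}=\lfloor n/2\rfloor$ and $n_{\mathsf B}=n-n_{\mathsf A}$.

Put $m=\lfloor(d-1)/2\rfloor\ge d/3$ and $M=\lceil e^{m/8}\rceil$. A spherical cap of chordal radius $1$ in $\mathbb R^m$ has measure at most $e^{-m/8}$. Greedy selection therefore gives unit vectors $c_1,\dots,c_M\in\mathbb R^m$ at mutual distance at least $1$. We pad them with zeros when needed.

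Fix a radial $C^\infty$ function $\psi$ with values in $[0,1]$, equal to $1$ on $\mathbb B(0,1/8)$ and to $0$ outside $\mathbb B(0,1/4)$. Its first two derivatives are bounded in operator norm, independently of the dimension.

**Lemma D.1.** Let an attacker interact with any set of learners, and let $\mathbb P_0$ be the law of its view. Let $\mathbb P_1$ be the law when each learner, independently with probability $\gamma$, has $k$ specified losses replaced by specified others. If $\gamma=1$, or if $k=1$ and $\rho\le1$, then for every event $O$,
$$\mathbb P_1(O)\le\sqrt{e^{7n\gamma^2k^2\rho}\,\mathbb P_0(O)}+\bar\delta.$$

*Proof.* Consider zCDP first. For one learner, group privacy [17] bounds $D_2$ between the original and modified interactions by $2k^2\rho$ in both directions. The $\chi^2$ divergence between the original interaction and the $\gamma$-mixture is then at most $\gamma^2(e^{2k^2\rho}-1)$ in both directions. For the direction with the mixture in the denominator, use convexity of $1/x$. In either case of the lemma, this gives $D_2\le7\gamma^2k^2\rho$.

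Two-sided Rényi bounds add when an attacker interacts concurrently with independent mechanisms [18, Theorem 2]. The Cauchy–Schwarz inequality now gives the claim.

Under $(\epsilon,\delta)$-LDP, the original and modified mechanisms are $(k\epsilon,\delta')$-indistinguishable, with $\delta'=ke^{k\epsilon}\delta$. By [18, Theorem 3], each is a mixture with a main component of weight $1-\delta'$, where the two main components are $(k\epsilon,0)$-indistinguishable. These components satisfy $D_2\le k^2\epsilon^2=2k^2\rho$ [17]. Apply the previous argument to them. The other components have total probability at most $n\delta'\le\bar\delta$. ∎

In the next lemma, *uniform* means independent of the dimension and of the member of the family.

**Lemma D.2.** Consider a family of $C^1$ functions $F_0=G+\Gamma$ with these properties.

- (a) $\nabla G$ is $1$-Lipschitz and $\|\nabla G(0)\|\le2$. On each fixed ball about $0$, the quantities $|\Gamma|$, $\|\nabla\Gamma\|$ and the Lipschitz constant of $\nabla\Gamma$ are uniformly bounded.
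- (b) For a uniform $r_0\ge1$, $\langle\nabla F_0(x),x\rangle\ge\|x\|$ whenever $\|x\|\ge r_0$.
- (c) $F_0$ has a unique minimizer and is uniformly PŁ on $\mathbb B(0,r_0)$.

Let $\chi$ be a fixed radial $C^\infty$ cutoff, equal to $1$ on $\mathbb B(0,r_0+1)$ and to $0$ outside $\mathbb B(0,r_0+2)$. For a uniform $\Lambda$, put $\Theta(x)=\Lambda(\|x\|-r_0)_+^2$. Then $F=G+\chi\Gamma+\Theta$ has the same unique minimizer as $F_0$. It has a Lipschitz gradient and is PŁ on $\mathbb R^d$, with uniform constants.

*Proof.* The Lipschitz bound follows from (a), and $F=F_0$ on $\mathbb B(0,r_0)$. For $r_0\le\|x\|\le r_0+1$, the radial derivative of $F$ is at least $1$ by (b).

For larger $\|x\|$, we have $\|\nabla(G+\chi\Gamma)\|\le C\|x\|$, while $\Theta$ has radial derivative at least $2\Lambda\|x\|/(r_0+1)$. A large $\Lambda$ thus makes the radial derivative of $F$ at least $\|x\|/(r_0+1)$ for all $\|x\|\ge r_0$. The minimizer is therefore unchanged. In this outer region smoothness gives $F(x)-\min F\le C\|x\|^2$, which proves PŁ. ∎

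### E. Proof of Theorem IV.7

Put $N=\lfloor\sqrt M\rfloor$ and $H=2R$.

**Step 1: The losses.** Write $x=(y,z,s)\in\mathbb R^m\times\mathbb R^{d-m-1}\times\mathbb R$, and let $\bar s$ be the projection of $s$ onto $[0,3]$. Put $\phi(v)=(1-4\|v\|^2)_+^2$. Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ with $|\beta'|\le2$, equal to $1$ for $s\le1$ and to $0$ for $s\ge2$. Set
$$A_0=1+3\sup\|\nabla\psi\|,\quad A_1=8A_0,\quad A_2=30A_0,\quad A_3=1600A_2^2.$$

In one round, group $\mathsf A$ holds a pointer $e\in[M]$ and weights $X\in[-2H,2H]^N$. Group $\mathsf B$ holds a table $\sigma:[M]\to[N]$ and weights $Y\in[-2H,2H]^N$. With $\mathcal T(y)=\sum_{l\le M}\psi(y-c_l)c_{\sigma(l)}$, define
$$F_{\mathsf A}=\frac{A_1}2\|y-\beta(s)c_e\|^2-\frac{A_2s}H\sum_{j\le N}X_j\phi(z-c_j),$$
$$F_{\mathsf B}=\frac12\|z-\mathcal T(y)\|^2+\frac32A_2s-\frac{A_2s}H\sum_{j\le N}Y_j\phi(z-c_j)+\frac{A_3}2(s-\bar s)^2.$$

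For $\theta\in[N]$, call the data *$\theta$-consistent* if $\sigma(e)=\theta$, $X_\theta+Y_\theta=2H$, and $0\le X_j+Y_j\le H$ for all $j\ne\theta$.

**Lemma E.1.** For $\theta$-consistent data, $F_0=F_{\mathsf A}+F_{\mathsf B}$ satisfies the hypotheses of Lemma D.2 with $G=0$. Its minimizer depends only on $\theta$ and satisfies $\|z-c_\theta\|<1/10$.

*Proof.* The bumps within each sum do not overlap. Hence (a) holds for $F_{\mathsf A}$ and $F_{\mathsf B}$ separately, even for inconsistent data.

Let $W(z)=H^{-1}\sum_j(X_j+Y_j)\phi(z-c_j)$. Then $0\le W\le2$ and $\|\nabla W\|\le8$, and
$$\begin{aligned}
\nabla_yF_0&=A_1(y-\beta c_e)-D\mathcal T(y)^\top(z-\mathcal T(y)),\\
\nabla_zF_0&=z-\mathcal T(y)-A_2s\nabla W(z),\\
\partial_sF_0&=-A_1\beta'\langle y-\beta c_e,c_e\rangle+A_2(\tfrac32-W(z))+A_3(s-\bar s).
\end{aligned}$$
The quantities $D\mathcal T(y)y$, $\langle\nabla W(z),z\rangle$ and $s\beta'(s)$ are bounded. Thus $\langle\nabla F_0,x\rangle\ge\|x\|^2-C(1+\|x\|)$. This proves (b) and shows that the minimum is attained.

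Now suppose $\|\nabla F_0(x)\|\le1/100$. Since $\nabla W=0$ for $\|z\|\ge3/2$, the second equation gives $\|z-\mathcal T(y)\|\le3$. The first then gives $A_1\|y-\beta c_e\|\le A_0$, that is, $\|y-\beta c_e\|\le1/8$. In particular, $\mathcal T(y)=c_\theta$ when $s\le1$. The third gives
$$\big|A_2(\tfrac32-W)+A_3(s-\bar s)\big|\le A_2/10,\qquad\text{so}\qquad|s-\bar s|\le2A_2/A_3.\tag{4}$$

Put $v=z-c_\theta$. Whenever $W\ge1.4$, we have $W=2\phi(v)$ and $-\nabla W=\omega v$ with $\omega=32\sqrt{W/2}\ge26$. There are three cases.

- If $s<0$, then (4) gives $W\le1.6$. But $\|v\|\le1/100+16A_2^2/A_3=1/50$, so $W>1.9$. This is a contradiction.
- If $0\le s\le3$, then $1.4\le W\le1.6$, which forces $\|v\|\ge0.16$. For $s\le1$, we get $\|\nabla_zF_0\|=(1+A_2s\omega)\|v\|\ge0.16$. For $s\ge1$, we get $\|\nabla_zF_0\|\ge4A_2-3$. Both are contradictions.
- If $s>3$, then $W\ge1.4$ and $78A_2\|v\|\le3.01$. So $x$ lies in the convex set
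$$\Omega=\{\|y\|<\tfrac12,\ \|v\|<\tfrac1{10},\ 3<s<4\}.$$

On $\Omega$,
$$F_0=\tfrac{A_1}2\|y\|^2+\tfrac12\|z\|^2+A_2s\big(\tfrac32-2\phi(v)\big)+\tfrac{A_3}2(s-3)^2,$$
which depends only on $\theta$. Here $\nabla^2\phi\preceq0$, and the mixed $(z,s)$ derivative has norm at most $4A_2$. Since $A_3\ge32A_2^2+1$, we get $\nabla^2F_0\succeq\frac12\mathbf I$ on $\Omega$.

There is therefore exactly one critical point, and it depends only on $\theta$. On $\Omega$, PŁ follows from strong convexity. On the rest of $\mathbb B(0,r_0)$, it holds because $F_0$ is bounded and $\|\nabla F_0\|>1/100$. ∎

In each round, give every client of $\mathsf A$ and every client of $\mathsf B$, respectively, the loss
$$\frac n{n_{\mathsf A}L_0}(\chi F_{\mathsf A})(r_0x),\qquad\frac n{n_{\mathsf B}L_0}(\chi F_{\mathsf B}+\Theta)(r_0x).$$
For a large absolute constant $L_0$, Assumption IV.1 holds for all data. If every round is $\theta$-consistent, Lemmas D.2 and E.1 show that the instance is stationary, with an absolute condition number.

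**Step 2: The distributions.** Consider the lattice path
$$(H,0),(H-1,0),\dots,(0,0),(0,1),\dots,(0,H).$$
Independently for each $j\in[N]$, choose a uniform edge $E_j$ of this path and a uniform endpoint $(p_j,q_j)$ of that edge. Given $E=(E_j)_j$, the vectors $p$ and $q$ are independent. Draw independent uniform masks $\zeta^r\in[H]^N$ and set
$$X^r=p+\zeta^r,\qquad Y^r=q-\zeta^r.$$

Let $\Pi$ be the public transcript, including the released models. We compare three of its laws.

- Under $\mathbb Q_0$, the weights are as above. All pointers $e_r$ and tables $\sigma_r$ are independent and uniform.
- Under $\mathbb Q_\theta$, we also overwrite $(p_\theta,q_\theta)$ by $(H,H)$.
- Under $\mathbb P_\theta$, we further condition on $\sigma_r(e_r)=\theta$ in every round. All rounds are then $\theta$-consistent.

We use two properties of the protocol. First, the probability of a transcript is a function of $\mathsf A$'s data times a function of $\mathsf B$'s data. Second, any two inputs that differ in only one round satisfy
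$$\mathbb P(O)\le e^{\epsilon_0}\mathbb P'(O)+\delta_0,\qquad\epsilon_0=m/64,\quad\delta_0=e^{-m/128}+\bar\delta.\tag{5}$$
To see this, apply Lemma D.1 with $\gamma=1$ and $k=\tau$. Note that $7n\tau^2\rho\le7d/3600\le m/128$, and use the arithmetic-geometric mean inequality.

**Step 3: The lookup is invisible.** We claim that
$$\mathrm{TV}(\mathbb P_\theta,\mathbb Q_\theta)\le3R\delta_0.\tag{6}$$
Change one round at a time, fixing all data except that round's $(e,\sigma)$. Let $\mu_0$ be the transcript law when $(e,\sigma)$ is uniform, and $\mu_1$ the law conditioned on $\sigma(e)=\theta$.

By the product property, the posterior density of $(e,\sigma)$ under $\mu_0$ is $\alpha(e)\alpha'(\sigma)$. The factors depend on the transcript $\pi$ and have mean one under the uniform law. Let $\tilde\alpha,\tilde\alpha'$ be their truncations at $e^{\epsilon_0}$. By (5), the deficits $1-\mathbb E_e\tilde\alpha$ and $1-\mathbb E_\sigma\tilde\alpha'$ each have $\mu_0$-mean at most $\delta_0$. Moreover,
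$$\frac{\mu_1(\pi)}{\mu_0(\pi)}=\mathbb E_{e,\sigma}\big[\alpha\alpha'N\mathbf 1_{\sigma(e)=\theta}\big]\ge\mathbb E_e\tilde\alpha\;\mathbb E_\sigma\tilde\alpha'+\mathbb E_\sigma[\tilde\alpha'Z],$$
where $Z=M^{-1}\sum_e\tilde\alpha(e)(N\mathbf 1_{\sigma(e)=\theta}-1)$.

The table entries are independent, so $\mathbb E_\sigma Z^2\le e^{\epsilon_0}N/M$. Also $\mathbb E_\sigma\tilde\alpha'^2\le e^{\epsilon_0}$. Hence $|\mathbb E_\sigma[\tilde\alpha'Z]|\le e^{\epsilon_0}\sqrt{N/M}\le\delta_0$. It follows that $\mathrm{TV}(\mu_0,\mu_1)=\mathbb E_{\mu_0}(1-\mu_1/\mu_0)_+\le3\delta_0$, which proves (6).

**Step 4: Little is revealed about the weights.** Work under $\mathbb Q_0$, and now let $X,Y,\zeta$ collect all rounds. Averaging over pointers and tables preserves (5) and gives
$$\Pr(\Pi=\pi\mid X,Y)=a(\pi,X)\,b(\pi,Y).\tag{7}$$

Fix $p,q$ and all masks except $\zeta^r$. The ratio $\Pr(\Pi\mid\zeta^r)/\Pr(\Pi)$ never exceeds $H^N$. By (5), it exceeds $2e^{\epsilon_0}$ with probability at most $2\delta_0$. As the masks are independent, for every fixed $p,q$ we get
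$$I(\zeta;\Pi)\le\sum_rI(\zeta^r;\Pi\mid\zeta^{-r})\le R(\epsilon_0+1+2\delta_0N\ln H)\le J:=3R^2\delta_0N.\tag{8}$$

The next lemma transfers this bound from the masks to the weights. It is a two-block entropy inequality in the spirit of [25].

**Lemma E.2.** Let the pairs $(p_j,X_j)$ be independent and finitely valued. Suppose each $p_j$ is either constant or uniform on two values. In the latter case, suppose the two conditional laws of $X_j$ are within $1/2$ in total variation. Then every random variable $\Pi$ satisfies
$$I(p,X;\Pi)\le17\big(I(X;\Pi\mid p)+I(p;\Pi\mid X)\big).$$

*Proof.* Let $\mu$ be the law of $(p,X)$. It suffices to show that, for all $\nu\ll\mu$,
$$D(\nu_p\|\mu_p)+D(\nu_X\|\mu_X)\le(2-\tfrac1{17})D(\nu\|\mu).\tag{9}$$
The lemma follows by taking $\nu$ to be the posterior given $\Pi$ and averaging.

Consider one pair, with $p$ nonconstant, since the other case is trivial. Put $K_1=D(\nu\|\nu_p\mu_{X|p})$, $K_2=D(\nu\|\nu_X\mu_{p|X})$ and $t=\mathrm{TV}(\nu_p,\mu_p)$. Pinsker's inequality and the hypothesis give
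$$t\le\sqrt{K_2/2}+\mathrm{TV}(\nu_X,\mu_X)\le\sqrt{K_2/2}+\sqrt{K_1/2}+t/2.$$
So $t^2\le4(K_1+K_2)$, and $D(\nu_p\|\mu_p)\le\chi^2(\nu_p\|\mu_p)=4t^2\le16(K_1+K_2)$. Hence $D(\nu\|\mu)\le17(K_1+K_2)$, which is (9) by the chain rule.

For many pairs, expand both marginal divergences by the chain rule. By convexity, conditioning the $j$th terms on all of $(p_{<j},X_{<j})$ can only increase them. Apply the one-pair inequality and sum over $j$. ∎

Condition on $E$ and $q$. The lemma applies to $X_j=(p_j+\zeta_j^r)_r$, because a unit shift changes its law by at most $R/H=1/2$. By (8), $I(X;\Pi\mid p)\le J$.

For the other term we use the standard inequality for protocols (cf. [24])
$$I(X,Y;\Pi)\le I(X;\Pi)+I(Y;\Pi).\tag{10}$$
To verify it, let $\bar a(\pi)=\mathbb E\,a(\pi,X)$ and $\bar b(\pi)=\mathbb E\,b(\pi,Y)$. Then $\bar a\bar b$ is a probability distribution, so $I(X,Y;\Pi)\le\mathbb E\ln(a/\bar a)+\mathbb E\ln(b/\bar b)$. For each $\pi$, the function $\Pr(X=\cdot)\,a(\pi,\cdot)/\bar a(\pi)$ is also a probability distribution. Gibbs' inequality gives $\mathbb E\ln(a/\bar a)\le I(X;\Pi)$, and likewise for $Y$.

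With $q$ fixed, $Y$ is equivalent to $\zeta$, and $(X,Y)$ is equivalent to $(p,X)$. By (10) and the independence of $\zeta$ and $p$,
$$I(p;\Pi\mid X)\le I(\zeta;\Pi)\le I(\zeta;\Pi\mid p)\le J.$$

Lemma E.2 now yields $I(p;\Pi\mid\zeta,E,q)\le34J$. The same argument applies with $p$ and $q$ exchanged. Put $I_j=I(p_j,q_j;\Pi\mid\zeta,E)$. Independence given $(\zeta,E)$ gives
$$\sum_jI_j\le I(p,q;\Pi\mid\zeta,E)\le68J.\tag{11}$$

**Step 5: Cut and paste.** This step follows [13]. Fix $j$, and condition on $\zeta$ and on all edges except $E_j$. Let $\mu_{k,l}$ be the transcript law when $(p_j,q_j)=(k,l)$. The other coordinates of $p$ are independent of those of $q$. By (7), $\mu_{k,l}(\pi)$ is therefore a function of $(\pi,k)$ times a function of $(\pi,l)$.

Let $\mathsf h^2(\mu,\mu')=1-\sum_\pi\sqrt{\mu(\pi)\mu'(\pi)}$ define the Hellinger distance. Let $S$ be the sum of $\mathsf h$ over the $2H$ edges of the path. The factorization gives
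$$\mathsf h(\mu_{H,H},\mu_{0,0})=\mathsf h(\mu_{H,0},\mu_{0,H})\le S.$$
Hence $\mu_{H,H}$ is within $2S$ of the law at every vertex of the path.

If a uniform bit selects between two laws, its mutual information with a sample is at least $(\ln2)\mathsf h^2$ [13]. By Cauchy–Schwarz, $\mathbb ES^2\le8H^2I_j$. Since $\mathrm{TV}\le\sqrt2\,\mathsf h$, we obtain $\mathrm{TV}(\mathbb Q_j,\mathbb Q_0)\le8H\sqrt{I_j}$. With (11),
$$\frac1N\sum_\theta\mathrm{TV}(\mathbb Q_\theta,\mathbb Q_0)\le8H\sqrt{68J/N}\le230R^2\sqrt{\delta_0}.\tag{12}$$

**Step 6: The regret.** Let $O_{r,\theta}$ be the event that the $z$-block of $r_0x^r$ is at distance less than $1/2$ from $c_\theta$. For fixed $r$ these events are disjoint. By (6) and (12),
$$\frac1N\sum_\theta\mathbb P_\theta(O_{r,\theta})\le\frac1N+3R\delta_0+230R^2\sqrt{\delta_0}\le\frac12,$$
where the last inequality holds for $R\le R_*$ and small $c_0$.

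Outside $O_{r,\theta}$, Lemma E.1 puts $x^r$ at distance at least $2/(5r_0)$ from the minimizer. By (2), the round then costs at least $c\tau$. Summing over $r$ bounds the expected regret on a random stationary instance. Some fixed instance does at least as badly. ∎

### F. Proofs of Theorem IV.8 and Corollary IV.9

**The losses for part (i).** Write $x=(y,z)\in\mathbb R^m\times\mathbb R^{d-m}$. For $\|b\|\le2$ and $\theta\in[M]$, compose two shears:
$$y'=y+\psi(z-c_\theta)b,\qquad\Phi(y,z)=\big(y',\ z-\psi(y'-b)c_\theta\big).$$
The map $\Phi$ is a diffeomorphism with $\Phi(0,c_\theta)=(b,0)$. The derivatives $D\Phi$, $(D\Phi)^{-1}$ and $D^2\Phi$ are uniformly bounded, as are $\Phi(x)-x$ and $D\Phi(x)x-x$. Set
$$F_0=\tfrac12\|\Phi(x)-(b,0)\|^2-\tfrac12\|b\|^2,\qquad G=\tfrac12\|x\|^2-\langle b,y\rangle,\qquad\Gamma=F_0-G.$$

Since $\nabla F_0=D\Phi^\top(\Phi-(b,0))$, these bounds give all the hypotheses of Lemma D.2. The resulting function $F$ has minimizer $(0,c_\theta)$ for every $b$. Moreover,
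$$\operatorname{supp}\Gamma\subset\{\|y-b\|\le\tfrac14\}\cup\{\|z-c_\theta\|\le\tfrac14\}.\tag{13}$$

Put $\ell=\tau\min\{1,\lambda/60\}$. If $\ell\ge1$, take $(\gamma,k)=(1,\lfloor\ell\rfloor)$. Otherwise take $(\gamma,k)=(\ell,1)$. Then
$$7n\gamma^2k^2\rho\le\frac m{128},\qquad\Delta:=\frac{n_{\mathsf A}\gamma k}{n\tau}\in\Big[\frac\ell{6\tau},\frac12\Big].$$

Draw $\theta$ and $e_0,\dots,e_{R-1}$ independently and uniformly from $[M]$. In round $r$, each learner of $\mathsf A$ is independently *active* with probability $\gamma$. An active learner has $k$ losses equal to $-\langle c_{e_r},y\rangle/L_0$, and all other losses of $\mathsf A$ are zero.

With $S_r$ active learners, put $b_r=S_rc_{e_r}/(n_{\mathsf A}\gamma)$. Call the round *regular* if $\|b_r-c_{e_r}\|<1/4$. This always holds when $\gamma=1$. Otherwise $n_{\mathsf A}\gamma\ge n\gamma^2/3=d/(10800\rho)$, so by Chernoff's bound it fails with probability at most $2e^{-cd}$.

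In a regular round, each loss of $\mathsf B$ is
$$\frac{n\Delta^2}{n_{\mathsf B}L_0}\Big(\tfrac12\|\cdot\|^2+\chi\Gamma+\Theta\Big)(x/\Delta),$$
where $\Gamma$ is built from $b_r$ and $\theta$. In other rounds, omit $\chi\Gamma$. For a large absolute constant $L_0$, Assumption IV.1 holds. If all rounds are regular, then $f^r(x)=\Delta^2F(x/\Delta)/L_0$, and the instance is stationary with minimizer $\Delta(0,c_\theta)$.

**Proof of part (i).** Couple the real execution with an *ideal* one in which $\chi\Gamma$ is always omitted. By (13), the two agree unless one of these events occurs in the ideal execution:

1. some query or released model has $\|z/\Delta-c_\theta\|<1/2$;
2. for some $r$, group $\mathsf B$ queries a round-$r$ loss at a point with $\|y/\Delta-c_{e_r}\|<1/2$.

The ideal execution is independent of $\theta$. The first event thus has probability at most $(e^{c_0d}+R)/M$.

For the second event, fix $r$ and regard $\mathsf B$ and the server as one attacker. If the round-$r$ losses of $\mathsf A$ were all zero, its view would be independent of $e_r$. A hit would then have probability at most $e^{c_0d}/M$. By Lemma D.1 and Jensen's inequality, the actual probability is at most
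$$\sqrt{e^{m/128+c_0d}/M}+\bar\delta.$$

Take a union bound over $R\le R_*$ rounds. With probability at least $1/2$, all rounds are regular and neither event occurs. The instance is then stationary, and every model is at least $\Delta/2$ from its minimizer. By (2), the regret is at least $cR\tau\Delta^2$. Averaging gives a fixed stationary instance with the claimed bound. ∎

**Proof of Corollary IV.9.** Use the same construction with $(\gamma,k)=(1,\tau)$, so that $\Delta\ge1/3$. In the ideal execution, the queries of $\mathsf B$ to its round-$r$ losses are independent of $e_r$. The second event therefore has probability at most $Re^{c_0d}/M$, without any use of privacy. The rest of the proof is unchanged. ∎

**Proof of part (ii).** Set $x^0=0$. In round $r$, start from $x^r$ and take $K$ unit gradient steps, each projected onto $\mathbb B(0,4\sqrt\kappa)$. At each step, every learner sends its gradient plus fresh Gaussian noise of variance $50\kappa K/(\rho\tau^2)$ per coordinate. Project the last iterate onto $\mathbb B(0,1)$ to obtain $x^{r+1}$.

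One loss affects $K$ messages, each with sensitivity at most $10\sqrt\kappa/\tau$. The protocol is therefore $\rho$-zCDP.

Let $Z_r$ be the sum of squared norms of the averaged noises in round $r$. Then $\mathbb EZ_r=50\kappa K^2\lambda^2$. If $Z_r\le1$, then (3) with $h=0$ shows that the inner projections are inactive, and
$$\|x^{r+1}-x_r^\star\|^2\le10^{-4}\|x^r-x_r^\star\|^2+4\kappa Z_r.$$
If $Z_r>1$, the same inequality holds because its left side is at most $4$.

Combine this with $\|x^{r+1}-x_{r+1}^\star\|^2\le2\|x^{r+1}-x_r^\star\|^2+2\|x_{r+1}^\star-x_r^\star\|^2$, sum over $r$, and apply (2). Together with the trivial bound $2R\tau$, this proves the claim. ∎
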